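# How Much the Order of Lock-up Periods Matters for Finding the Best Arm

Claude

*Autonomous unpublished manuscript*

## Abstract

In a lock-up bandit, $T$ rounds are divided into known periods, and one of $K$ arms must be played throughout each period. Komiyama, Sato and Nakagawa (2013) proved a simple regret bound with exponent of order $(T-KL_{max})/H$ and asked for finer bounds. Here $L_{max}$ is the longest period and $H$ bounds the usual sum of inverse squared gaps. We show how far the minimax exponent can be improved, for rewards in $[0,1]$, fixed $H\ge 700K$, and $S\to\infty$, where $S$ is the number of rounds outside the $K-1$ longest periods.

An exponent of order $S/H$ is attainable on every schedule, and it is optimal when the longest periods come first. Other orders allow much more, even though the forecaster is judged only at the end. The largest exponent over all schedules is $(2+o(1))KS/(H\ln^2K)$, where $o(1)$ vanishes as $K$ and $H/K$ grow. We also prove an explicit order-dependent lower bound on the error for every schedule. We match its exponent up to a universal constant, for every order, when the $K-1$ longest periods have length at least $KS$ and the others have length $o(S)$.

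**Keywords:** Multi-armed bandits, Lock-up periods, Simple regret, Lower bounds

## 1. Introduction

In fixed-budget best arm identification, a forecaster samples $K$ arms for $T$ rounds and then recommends one. If the sum of inverse squared gaps is at most a known number $H$, the optimal error probability decays as $\exp(-\Theta(T/H))$ (Audibert et al., 2010; Carpentier and Locatelli, 2016).

Komiyama et al. (2013) introduced lock-up periods, during which the arm cannot be changed. Their method for large periods rests on a simple regret bound in which $T$ is replaced by $T-KL_{max}$, and their concluding question asks for a finer bound. They also observed that the order of the periods affects the cumulative regret, because an early long period is played in ignorance. Their simple regret bound does not depend on the order. This seems natural, since early mistakes cost nothing when only the recommendation is evaluated. The following examples show why the order still matters.

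**Example 1 (Contracts first).** A website has $K$ banners and $K-1$ long contracts, each showing a single banner. Afterwards it can allocate $S$ visits freely. Some banner receives no contract, and only the free visits can compare it with the leader. The gap between these two may be as small as $\sqrt{2/H}$.

**Example 2 (Contracts last).** Now the free visits come first. They only need to find one banner that is safe to leave out, since the contracts will compare the others. This is easier, because about half of the banners have a gap of order at least $\sqrt{K/H}$.

We prove that the optimal exponents in these examples differ by a factor of $\Theta(K/\ln^2K)$, and we determine the exponent up to constants for all the orders in between.

**Structure of this paper:** Section 2 gives the definitions and reviews earlier work. The results follow in three parts.

(1) Section 3 treats arbitrary schedules. We replace $T-KL_{max}$ by the number $S$ of rounds outside the $K-1$ longest periods, and we prove an order-dependent lower bound. For $H\ge700K$ and large $S$, no bound that ignores the order can improve on $S$ by more than a constant factor.

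(2) Section 4 gives a policy that matches the lower bound when $K-1$ periods are sufficiently long and the rest are sufficiently short. We also find the largest exponent that any schedule allows, with its leading constant when $K$ and $H/K$ are large.

(3) Section 5 draws consequences for ordinary bandits and for the cumulative regret.

Section 6 concludes. The Appendix contains the full proofs of the theorems.

## 2. Best arm identification with lock-up periods

There are $K\ge2$ arms with independent rewards in $[0,1]$, means $\mu_i$, and a unique best arm $i^*$. Let

$$\Delta_i=\mu_{i^*}-\mu_i,\qquad \Delta=\min_{i\ne i^*}\Delta_i,\qquad H_1=\Delta^{-2}+\sum_{i\ne i^*}\Delta_i^{-2}.$$

A *schedule* $L=(L_1,\dots,L_N)$ is a list of positive integers with sum $T$, announced in advance. In period $n$ the forecaster selects one arm and observes $L_n$ of its rewards. After the last period it recommends an arm $J$. Policies may be randomized.

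Let $\mathcal C(H)$ be the set of instances with $H_1\le H$. We study the minimax exponent

$$\mathcal E(L,H)=-\ln\ \inf_{\text{policy}}\ \sup_{\nu\in\mathcal C(H)}\mathbb P_\nu(J\ne i^*).$$

The policy may depend on $H$. A lower bound on the error is an upper bound on $\mathcal E$.

**Remark 1.** On $\mathcal C(H)$, the expected simple regret $\mathbb E[\Delta_J]$ lies between $H^{-1/2}\,\mathbb P(J\ne i^*)$ and $\mathbb P(J\ne i^*)$. Its minimax exponent therefore differs from $\mathcal E$ by at most $\frac12\ln H$.

### 2.1. Long and short periods

Write $L_{(1)}\ge L_{(2)}\ge\cdots$ for the sorted lengths, with ties broken in any fixed way, and put

$$S_m=T-L_{(1)}-\dots-L_{(m)}.$$

We call the $m$ longest periods *long*. The other periods, and their rounds, are *short*. Unless stated otherwise, $m=K-1$. We write $S=S_m$ and assume $S\ge1$. Finally, $\hat\mu_{i,r}$ is the mean of the first $r$ samples of arm $i$, and $h_j=\sum_{i\le j}1/i$.

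### 2.2. Period ordering

For $1\le j\le K$, let $v_j$ be the number of short rounds followed by exactly $j-1$ long periods, and let $u_j=v_j+\dots+v_K$. Define the *effective budget*

$$\Gamma=\inf_{0<\sigma_1\le\dots\le\sigma_K}U(\sigma)V(\sigma),\tag{1}$$

where

$$U(\sigma)=\sum_{j=1}^Kv_j\sigma_j^2,\qquad V(\sigma)=\sum_{j=1}^KD_j^{-2},\qquad D_j=\sum_{i=1}^j\frac{\sigma_i}{i}.$$

Up to logarithmic factors, $\Gamma$ counts each short round once, and once more for every long period after it.

**Proposition 2 (Size of the effective budget).** *We have*

$$S\le\Gamma\le S\sum_{j=1}^Kh_j^{-2}\le KS.$$

*The first inequality is an equality if all long periods come first. The second is an equality if they all come last, and $\sum_jh_j^{-2}\sim K/\ln^2K$. Moreover, with $W=\sum_jjv_j$,*

$$W/h_K^2\le\Gamma\le16W\ln(K+1).$$

**Proof.** We have $U\ge S\sigma_1^2$ and $V\ge\sigma_1^{-2}$, so $\Gamma\ge S$. If $v_1=S$, letting $\sigma_2\to\infty$ gives equality. The choice $\sigma\equiv1$ gives the second inequality. It is optimal if $v_K=S$, because $D_j\le\sigma_Kh_j$.

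Since $D_i\le\sigma_jh_K$ for $i\le j$, we have $\sigma_j^2V\ge j/h_K^2$, and so $\Gamma\ge W/h_K^2$. Finally, take $\sigma_j=(u_j+S/K)^{-1/2}$. Then $U\le\int_0^S(u+S/K)^{-1}du=\ln(K+1)$. Also $D_j\ge\sigma_{\lceil j/2\rceil}/2$, so $V\le8(W+S)\le16W$. ∎

### 2.3. Related works

Theorem 7 of Komiyama et al. (2013), with its largest admissible parameter, bounds the simple regret of their converted UCB-E by

$$2TK\exp\Big(-\frac{T-KL_{max}}{18H_1}\Big).\tag{2}$$

We know of no later improvement in this model. Batched bandits (Perchet et al., 2016) are related, and Qiao and Wu (2026) study their cumulative regret under arbitrary batch structures. A batch can be shared among arms, so the difficulty in Example 1 does not arise there.

The closest ideas come from the search for a good arm in an infinite reservoir. With $n$ samples, the optimal exponent there is of order $n/\ln^2n$. Grossman and Moshkovitz (2016) introduced an algorithm with slowly moving thresholds, and Gong and Sellke (2023) proved sharp upper and lower bounds. We borrow from this work the idea of an apparent mean that moves with the logarithm of the number of pulls. Here its speed must be fitted to the schedule, and the resulting finite instance must lie in $\mathcal C(H)$. Time-varying reference environments also appear in Komiyama et al. (2022). Raising a rarely sampled arm is standard (Carpentier and Locatelli, 2016).

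Our policy is Successive Rejects (Audibert et al., 2010) with the direction of rejection reversed and with new stage lengths. Wang et al. (2023) sharpened the analysis of Successive Rejects by comparing the best arm with all survivors in the stage where it is lost. We need the comparisons of all stages at once. Zhao et al. (2023) analyze Sequential Halving for finding an arm above a given quantile. Applied to reflected rewards, their bound yields an exponent of order $KS/(H\ln^3K)$ in Example 2. Theorem 6 removes a logarithm from this and identifies the optimal constant.

## 3. Bounds for an arbitrary schedule

The bound (2) is vacuous once a single period has length $T/K$. Successive elimination (Even-Dar et al., 2006) avoids this, because each arm can overshoot its required sample size only once.

**Theorem 3 (Order-free upper bound).** *For every schedule and every $H$, some policy has error probability at most $KS\exp(-S/(4H))$ on $\mathcal C(H)$.*

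The next theorem limits all further improvements.

**Theorem 4 (Order-dependent lower bound).** *For every schedule and every $H\ge700K$,*

$$\mathcal E(L,H)\le\frac{1600\,\Gamma}{H}+2K\ln(4S).$$

*The hard instances are Bernoulli.*

**Proof sketch:** We run the policy in an artificial environment in which an arm appears to improve as it is sampled. An arm stops moving when it receives a long period, so long periods reveal no inconsistency. Few arms can be sampled often before their long periods. Most arms therefore stop far below the top, which keeps $H_1$ small. At the end, we change the mean of an arm with no long period, if needed, so that the recommendation is wrong. The two factors in (1) bound the cost of the change of measure and the complexity of the final instance. The Appendix gives the full proof.

Any list of lengths can be arranged with the long periods first, and then $\Gamma=S$. Thus, for $H\ge700K$ and large $S$, Theorem 3 has the best exponent, up to a constant, among bounds that ignore the order.

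## 4. How to use short periods that come early

### 4.1. Successive Promotion

Suppose that there are $m$ long periods, where $1\le m\le K-1$, and put $k=K-m$. Algorithm 1 uses the short periods to choose the $k$ arms that receive no long period. It spends most of its samples on the arms that look worst.

> **Algorithm 1: Successive Promotion**
>
> **Require:** integers $n_2\ge\dots\ge n_{m+1}\ge0$.
>
> 1. Put all arms in the pool.
> 2. For stages $j=m+1,m,\dots,2$:
>    - While some arm in the pool has fewer than $n_j$ samples, give it the next short period.
>    - *Promote* an arm in the pool with the largest $\hat\mu_{i,n_j}$ (any arm if $n_j=0$). Remove it from the pool and reserve for it the earliest unreserved long period.
> 3. Recommend the promoted arm with the largest empirical mean in its long period.

We choose the parameters so that each stage ends before the long period that it reserves. Unused short periods are played arbitrarily and ignored.

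**Theorem 5 (Matching upper bound).** *Let $m=K-1$ and suppose $L_{(K-1)}\ge\Gamma$. There is a policy, depending only on $K$ and the schedule, such that on every instance*

$$\mathbb P(J\ne i^*)\le K!\,\exp\Big(KL_{(K)}-\frac{\Gamma}{256H_1}\Big).$$

*Consequently, fix $K$ and $H\ge700K$. Along any sequence of schedules with $S\to\infty$, $L_{(K-1)}\ge KS$ and $L_{(K)}=o(S)$,*

$$\Big(\frac1{256}-o(1)\Big)\frac\Gamma H\le\mathcal E(L,H)\le(1600+o(1))\frac\Gamma H.$$

**Proof sketch:** If the best arm is never promoted, each promoted arm has beaten the average of the best arm and the arms promoted later. These comparisons are orthogonal linear functions of the rewards, so their exponents add. A minimax argument then gives stage lengths that meet the deadlines and attain (1) up to a constant.

### 4.2. The largest possible exponent

For every $m$, we now determine the most that the rounds outside the $m$ longest periods can be worth. Define

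$$\gamma(K,m,H)=\limsup_{S\to\infty}\ \frac HS\sup_{L:\,S_m(L)=S}\mathcal E(L,H).$$

The supremum places no other restriction on the lengths or on their order.

**Theorem 6 (Largest exponent).** *Let $1\le m\le K-1$, $k=K-m$ and $\Lambda=\sqrt k+\ln K$.*

*(a) Consider $S$ periods of length one followed by $m$ periods of length at least $KS/\Lambda^2$. With $n_j=\lfloor S/(\Lambda\max\{j,\sqrt k\})\rfloor$, Algorithm 1 satisfies, on every instance,*

$$\mathbb P(J\ne i^*)\le2(e^2K)^m\exp\Big(-\frac{2m^3}{(m+1)^2}\cdot\frac{S}{\Lambda^2H_1}\Big).$$

*(b) If $H\ge700K$, then $K/(8\Lambda^2)\le\gamma(K,m,H)\le2400K/\Lambda^2$.*

*(c) If $K\to\infty$, $k/K\to0$ and $H/K\to\infty$, then*

$$\gamma(K,m,H)=(2+o(1))\frac{K}{(\sqrt k+\ln K)^2}.$$

For $k=1$, the value is $(2+o(1))K/\ln^2K$. The lower bound on the error holds for policies that know $H$, while the policy in (a) does not use $H$.

## 5. Consequences

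### 5.1. Shortlists in the ordinary bandit problem

Suppose that an unrestricted forecaster makes $S$ pulls and then discards $k$ arms. It fails if it discards the best arm.

**Corollary 7 (Discarding few arms).** *Let $S\to\infty$ first, and then let $K\to\infty$ with $1\le k=o(K)$ and $H/K\to\infty$. The minimax failure exponent on $\mathcal C(H)$ is*

$$(2+o(1))\frac{KS}{(\sqrt k+\ln K)^2H}.$$

**Proof.** Algorithm 1 errs whenever the best arm is not promoted. Hence discarding the unpromoted arms satisfies the bound of Theorem 6(a). Conversely, any discarding rule can be followed by $K-k$ arbitrarily long periods, one for each remaining arm. This identifies the best arm with arbitrarily small additional error, so Theorem 6(c) applies. ∎

### 5.2. Cumulative regret

Rearranging only the first $O(\log T)$ rounds can change the cumulative regret from logarithmic to nearly linear when $K$ is large.

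**Corollary 8 (Reordering a logarithmic prefix).** *Fix $K$ and $H\ge700K$. For all large $T$, there are two schedules with the same multiset of lengths and the same last period, of length $T-O(\log T)$, whose minimax cumulative regrets on $\mathcal C(H)$ are respectively*

$$O(\log T)\qquad\text{and at least}\qquad T^{\,1-6400(1+\ln K)^2/K-o(1)}.$$

**Proof.** Let $\Lambda=1+\ln K$ and $S=\lceil4\Lambda^2H\ln T/K\rceil$. Before the last period, place $S$ unit periods and $K-1$ periods of length $\lceil KS/\Lambda^2\rceil$.

If the unit periods come first, Theorem 6(a) selects the best arm for the last period with probability $1-O(1/T)$, because $2(K-1)^3/K^2\ge K/4$.

If they come second, the prefix has $\Gamma=S$. By Theorem 4, its exponent is at most $(6400\Lambda^2/K+o(1))\ln T$. A wrong arm in the last period costs at least $H^{-1/2}(T-O(\log T))$. ∎

## 6. Conclusion and future works

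For $H\ge700K$ and large $S$, the budget $T-KL_{max}$ in (2) can be replaced by $S$, and this is optimal up to a constant among bounds that ignore the order. A favorable order can improve the exponent by a further factor of order $K/\ln^2K$, and no schedule allows more.

We have not determined the exponent of every individual schedule up to a universal constant. Outside the conditions of Theorem 5, Theorems 3 and 4 may differ by a factor of order $K/\ln^2K$. Closing this gap requires understanding periods of intermediate length. We have also not optimized the additive terms, which matter for small budgets.

## Appendix: Proofs

We use Hoeffding's inequality in the following form. If $X$ has independent coordinates in $[0,1]$, then $\mathbb P(\langle w,X-\mathbb EX\rangle\ge t)\le\exp(-2t^2/\|w\|^2)$ for $t\ge0$.

### Proof of Theorem 3

Put $a=S/(4H)$. Initially all arms are active. In each period, select an active arm with the fewest samples. After the period, repeat the following step for as long as possible: deactivate an arm $i$ if

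$$\hat\mu_{i',r}-\hat\mu_{i,r}\ge\sqrt{a/r}$$

for some active $i'$ and some $1\le r\le S$ such that all active arms have at least $r$ samples. At the end, recommend any active arm.

With probability at least $1-KSe^{-a}$,

$$\hat\mu_{i,r}-\hat\mu_{i^*,r}<-\Delta_i+\sqrt{a/r}\qquad\text{for all }i\ne i^*\text{ and }1\le r\le S.$$

On this event, $i^*$ stays active. Put $d_i=4a/\Delta_i^2$ for $i\ne i^*$ and $d_{i^*}=4a/\Delta^2$, so that $\sum_id_i\le S$. A suboptimal arm $i$ cannot stay active once all active arms have $\lceil d_i\rceil$ samples. Thus, while at least two arms are active, a least sampled active arm $i$ has fewer than $d_i$ samples. This also holds for $i=i^*$, since $d_{i^*}=\max_id_i$.

Suppose that two arms are active at the end. Then one arm $i$ has fewer than $d_i$ samples, and every other arm $i'$ has fewer than $d_{i'}$ samples outside its last period. Hence

$$T<\sum_id_i+L_{(1)}+\dots+L_{(K-1)}\le T,$$

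a contradiction. ∎

### A drifting environment

Both lower bounds follow from one construction. We start with a form of the standard Rényi change of measure (see, e.g., Mironov, 2017). The *logit* of a Bernoulli distribution with mean $p$ is $\ln(p/(1-p))$.

**Lemma 9 (Change of measure).** *Let $Q$ and $P$ be the laws of one policy in two environments with Bernoulli rewards. Suppose that their logits in round $t$ are $z_t$ and $z'_t$, both determined by the history and the selected arm. If $\sum_t(z_t-z'_t)^2\le8a$ on an event $G$ with $Q(G)>0$, then*

$$\sqrt{\ln(1/P(G))}\le\sqrt a+\sqrt{\ln(1/Q(G))}.$$

**Proof.** Let $Z=\ln(dQ/dP)$ and $d_t=z_t-z'_t$. Given the past, the increment of $Z$ in round $t$ has range $|d_t|$. Its conditional $Q$-mean is at most $d_t^2/8$, because $\ln(1+e^z)$ has second derivative at most $1/4$. By Hoeffding's lemma, for $\theta>0$,

$$\mathbb E_Q\exp\Big(\theta Z-\frac{\theta(1+\theta)}8\sum_td_t^2\Big)\le1.$$

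Since $P(G)=\mathbb E_Q[\mathbb I_Ge^{-Z}]$, Hölder's inequality gives

$$Q(G)^{1+\theta}\le P(G)^\theta\,\mathbb E_Q[\mathbb I_Ge^{\theta Z}]\le P(G)^\theta e^{\theta(1+\theta)a}.$$

Thus $\ln(1/P(G))\le(1+\theta)a+(1+1/\theta)\ln(1/Q(G))$. Take the infimum over $\theta$. ∎

Fix $1\le m\le K-1$, and let $k=K-m$ and $S=S_m$. At the start of each long period we *freeze* one arm. It is the selected arm if that arm is not yet frozen, and otherwise the unfrozen arm of smallest index. Freezing does not restrict the forecaster.

Let $s_i$ be the number of rounds in which arm $i$ is played while unfrozen. These rounds are short, so $\sum_is_i\le S$. Exactly $k$ arms are never frozen, and none of them is played in a long period. Let $\underline s$ be the smallest $s_i$ among these $k$ arms.

**Lemma 10 (Drift bound).** *Let $b\ge\epsilon>0$, and let $\rho\ge0$ be a step function on $(0,S]$. Define $g(0)=2\epsilon\sqrt K$ and*

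$$g(s)=b+\int_s^S\frac{\rho(x)}x\,dx\qquad(0<s\le S).$$

*Suppose that every run satisfies*

$$\sum_i\int_0^{s_i}\rho^2+\max\big\{4\epsilon^2S,\ \underline s\,(g(\underline s)+3\epsilon)^2\big\}\le A,\qquad\sum_{i:\,s_i>0}g(s_i)^{-2}\le B.\tag{3}$$

*Then, for $H\ge700K$,*

$$\sqrt{\mathcal E(L,H)}\le\sqrt{\frac{2A(B+7/\epsilon^2)}{H-4K}}+\sqrt{K\ln(4S)}.$$

**Proof.** Since $g\ge\epsilon$, we may assume $B\le K/\epsilon^2$. Define $\lambda>0$ by

$$\lambda^2=\frac{16(B+7/\epsilon^2)}{H-4K}.$$

Then $\lambda^2\epsilon^2\le16(K+7)/(696K)<1/9$. By *level* $z$ we mean the Bernoulli distribution with logit $\lambda z$.

*The reference environment $Q$.* Arms 1 and 2 always have levels $2\epsilon$ and $\epsilon$. While an arm $i\ge3$ is unfrozen, its $r$-th reward has level $-y(r)$, where

$$y(r)=rg(r)-(r-1)g(r-1).$$

Once frozen, it has level $-g(s_i)$. Note that $g(s)$ is the average of $y(1),\dots,y(s)$.

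*The instance assigned to a run.* Start from the constant levels

$$2\epsilon,\quad\epsilon,\quad-g(s_3),\ \dots,\ -g(s_K).$$

If $J\ne1$, keep them. If $J=1$, make the first change that applies:

- If arm 1 was never frozen, lower it to level $0$.
- If arm 2 was never frozen, raise it to level $3\epsilon$.
- Otherwise, raise a never frozen arm with $s_i=\underline s$ to level $3\epsilon$.

In every case, $J$ is not the best arm of the resulting instance.

*The instance lies in $\mathcal C(H)$.* Its best arm has a positive level. An arm of level $-z<0$ therefore has gap at least $\frac12\tanh(\lambda z/2)$, so its inverse squared gap is at most $4+16/(\lambda z)^2$.

Two or three arms have nonnegative levels, which are distinct elements of $\{0,\epsilon,2\epsilon,3\epsilon\}$. Their logits lie in $[0,1]$, where the logistic function has slope greater than $1/6$. These arms include the two best, and they account for at most three terms of $H_1$, each at most $36/(\lambda\epsilon)^2$. Counting the arms with $s_i=0$ separately,

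$$H_1\le4K+\frac{16}{\lambda^2}\Big(B+\frac1{4\epsilon^2}+\frac{27}{4\epsilon^2}\Big)=H.$$

*The instance is close to $Q$ along the run.* We sum the squared differences of levels over the rounds. An unchanged arm $i\ge3$ contributes nothing after it is frozen. With $s=s_i$, its contribution is

$$\sum_{r=1}^s(y(r)-g(s))^2=\sum_{r=2}^sr(r-1)\big(g(r)-g(r-1)\big)^2\le\int_0^s\rho^2.$$

The equality is the usual update formula for a sum of squared deviations. The inequality is Cauchy–Schwarz, using $\int_{r-1}^rx^{-2}dx=1/(r(r-1))$.

Raising an arm $i\ge3$ adds exactly $\underline s(g(\underline s)+3\epsilon)^2$ to this sum. Changing arm 1 or 2 costs at most $4\epsilon^2S$, since that arm was played only in short rounds. By (3), the squared differences of logits sum to at most $\lambda^2A$.

*Conclusion.* At most $(K+1)(S+1)^{K-2}\le(4S)^K$ instances can be assigned. For any policy, some fixed instance $\nu$ is therefore assigned on an event $G$ with $Q(G)\ge(4S)^{-K}$. On $G$, the recommendation is wrong for $\nu$. Apply Lemma 9 with $P=\mathbb P_\nu$ and $a=\lambda^2A/8$. ∎

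### Proof of Theorem 4

Fix $\sigma$ as in (1). Put $t_j=u_j/j$ and $t_{K+1}=0$, so that $S=t_1\ge\dots\ge t_{K+1}$. We apply Lemma 10 with $m=K-1$, $b=\epsilon=\sigma_1$, and $\rho=\sigma_j$ on $(t_{j+1},t_j]$.

For each $j$, there are $K-j+1$ arms whose counts $s_i$ sum to at most $u_j$. For $j=1$ take all arms, and for $j\ge2$ take the first $K-j+1$ arms frozen. Hence

$$\sum_i\min\{s_i,t_j\}\le2u_j,\qquad\#\{i:s_i>t_j\}\le2j-2.\tag{4}$$

*The value of $A$.* Let $w_j=\sigma_j^2-\sigma_{j-1}^2\ge0$, with $\sigma_0=0$. Then $\rho(x)^2=\sum_jw_j\mathbb I\{x\le t_j\}$ and $\sum_jw_ju_j=U$. By (4),

$$\sum_i\int_0^{s_i}\rho^2\le2U.$$

Also $\int_0^S\rho^2=\sum_jw_jt_j\le U$ and $S\sigma_1^2\le U$. For $0<s\le S$, Cauchy–Schwarz gives

$$\sqrt s\,(g(s)+3\epsilon)\le4\sigma_1\sqrt S+\Big(\int_s^S\rho^2\Big)^{1/2}\le5\sqrt U.$$

We can therefore take $A=27U$.

*The value of $B$.* If $0<s\le t_j$, then $t_i/t_{i+1}\ge1+1/i$ for all $i<j$. With $D_0=0$, this gives

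$$g(s)\ge\sigma_1+\sum_{i<j}\sigma_i\ln(1+1/i)\ge\sigma_1+D_{j-1}\ln2.$$

By (4), the $(2j-1)$-th and $2j$-th largest counts are at most $t_j$. Thus the second sum in (3) is at most $2\sigma_1^{-2}+2V/\ln^22\le7V$. We take $B=7V$, so that $B+7/\epsilon^2\le14V$.

Since $2\cdot27\cdot14/(H-4K)\le800/H$, Lemma 10 gives

$$\mathcal E(L,H)\le1600\,UV/H+2K\ln(4S).$$

Take the infimum over $\sigma$. ∎

### Analysis of Successive Promotion

Promotions depend only on rewards from short periods. Suppose that every long period has length at least $\ell$. Conditioning on the promotions and applying Hoeffding's inequality gives

$$\mathbb P(i^*\text{ is promoted and }J\ne i^*)\le me^{-\ell\Delta^2}\le me^{-2\ell/H_1}.\tag{5}$$

The next lemma handles the event that $i^*$ is not promoted.

**Lemma 11 (The exponents of the stages add).** *Let $\pi_1=i^*,\pi_2,\dots,\pi_{m+1}$ be distinct arms. Define $\bar\Delta_j=\frac1j\sum_{i\le j}\Delta_{\pi_i}$ and, for $j\ge2$,*

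$$x_j=\max\{\Delta_{\pi_j}-\bar\Delta_{j-1},0\}\in[0,1],\qquad Y_j(x)=\sum_{i=2}^j\frac{x_i}i.$$

*Then $\bar\Delta_j\le Y_j(x)$. The probability that stage $j$ promotes $\pi_j$ for every $j\ge2$ is at most*

$$\exp\Big(-2\sum_{j=2}^{m+1}\frac{j-1}j\,n_jx_j^2\Big).$$

**Proof.** The first claim follows by summing $\bar\Delta_j-\bar\Delta_{j-1}=(\Delta_{\pi_j}-\bar\Delta_{j-1})/j$.

Generate the short-period rewards in advance as a table $X$ of independent entries, indexed by arm and sample number. For each $j$ with $n_jx_j>0$, write

$$Z_j=\hat\mu_{\pi_j,n_j}-\frac1{j-1}\sum_{i<j}\hat\mu_{\pi_i,n_j}=\langle f_j,X\rangle.$$

Then $\mathbb EZ_j=-x_j$ and $\|f_j\|^2=j/((j-1)n_j)$.

The vectors $f_j$ are orthogonal, as with the classical Helmert contrasts. To see this, fix $j'<j$ and a sample number. The coefficients of $f_{j'}$ are supported on $\pi_1,\dots,\pi_{j'}$ and sum to zero, while those of $f_j$ are constant on these arms.

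On the event in question, $\pi_1,\dots,\pi_j$ are all in the pool during stage $j$, so every $Z_j\ge0$. Put $I=\sum_jx_j^2/\|f_j\|^2$. The variable $\sum_jx_jZ_j/\|f_j\|^2$ has mean $-I$, and its coefficient vector has squared norm $I$. It is therefore nonnegative with probability at most $e^{-2I}$. ∎

### Proof of Theorem 5

Suppose first that $\Gamma\le4S$. Give the long periods to $K-1$ distinct arms, give all short periods to the remaining arm, and recommend the largest empirical mean. Each arm has at least $S$ samples, so the error probability is at most $Ke^{-2S/H_1}\le Ke^{-\Gamma/(2H_1)}$.

From now on, let $\Gamma>4S$.

*Step 1: choosing the stage budgets.* For vectors indexed by $2,\dots,K$, define

$$\mathcal P=\Big\{c\ge0:\sum_{i\ge j}c_i\le u_j\text{ for all }j\ge2\Big\},$$

$$\mathcal X=\Big\{x\ge0:x_2>0,\ \sum_{j=2}^KY_j(x)^{-2}\le8\Big\}.$$

Put $\tilde n_j=\sum_{i\ge j}c_i/i$ and $q_i=\frac1i\sum_{l=2}^ix_l^2$, and let

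$$F(c,x)=\sum_j\tilde n_jx_j^2=\sum_ic_iq_i.$$

We claim that some $c\in\mathcal P$ satisfies

$$F(c,x)\ge\Gamma/256\qquad\text{for all }x\in\mathcal X.\tag{6}$$

Both sets are convex and $\mathcal P$ is compact. The function $F$ is continuous, linear in $c$ and convex in $x$. Under these conditions, the minimax theorem of Sion (1958) gives $\max_c\inf_xF=\inf_x\max_cF$. It thus suffices to find a suitable $c$ for each fixed $x\in\mathcal X$.

Let $\tau_1=0$ and $\tau_j=\max_{2\le i\le j}\sqrt{q_i}$. Starting from $c=0$, for each $j\ge2$ add $v_j$ to a coordinate $i\le j$ attaining this maximum. The resulting $c$ lies in $\mathcal P$, and $F(c,x)=\sum_jv_j\tau_j^2$.

By Cauchy–Schwarz, $M_i:=\sum_{l=2}^ix_l\le i\tau_i$. Summation by parts gives

$$Y_j=\frac{M_j}j+\sum_{i<j}\frac{M_i}{i(i+1)}\le\tau_j+\sum_{i<j}\frac{\tau_i}i.$$

Take $\sigma_j=\max\{\tau_j,1/8\}$. For $l\ge2$ and $j=\lfloor l/2\rfloor+1$,

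$$D_l\ge\sum_{i<j}\frac{\tau_i}i+\frac{\tau_j}2\ge\frac{Y_j}2.$$

Each $j$ arises from at most two values of $l$. Hence $V\le64+8\sum_jY_j^{-2}\le128$, while $U\le F+S/64$. It follows that

$$\Gamma\le128F+2S\le128F+\Gamma/2,$$

which proves (6).

*Step 2: meeting the deadlines.* Fix $c$ satisfying (6), and run Algorithm 1 with

$$n_j=\max\{\lfloor\tilde n_j\rfloor-L_{(K)}+1,\,0\}.$$

No short period is longer than $L_{(K)}$, so no arm has more than $\tilde n_j$ samples up to the end of stage $j$. Whenever stage $j$ requests another period, the number of short rounds already used is therefore strictly less than

$$j\tilde n_j+\sum_{i>j}\tilde n_i=\sum_{i\ge j}c_i\le u_j.$$

Exactly $u_j$ short rounds precede the long period reserved by stage $j$. Thus every stage ends in time.

*Step 3: the error probability.* Fix $\pi$ and $x$ as in Lemma 11, and sort the gaps as $0=\Delta_{[1]}<\Delta_{[2]}\le\dots\le\Delta_{[K]}$. Among any $j$ arms, at least half have gap at least $\Delta_{[\lfloor j/2\rfloor+1]}$. Hence

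$$Y_j(x)\ge\bar\Delta_j\ge\tfrac12\Delta_{[\lfloor j/2\rfloor+1]},\qquad\sum_{j\ge2}Y_j(x)^{-2}\le8H_1.$$

So $\sqrt{H_1}\,x\in\mathcal X$. Using (6), $n_j\ge\tilde n_j-L_{(K)}$ and $x_j\le1$, we obtain

$$2\sum_j\frac{j-1}jn_jx_j^2\ge\sum_jn_jx_j^2\ge\frac{\Gamma}{256H_1}-KL_{(K)}.$$

Sum the bound of Lemma 11 over the $(K-1)!$ choices of $\pi$, and add (5) with $\ell=\Gamma$. This proves the error bound. The asymptotic statement follows from Theorem 4 and $S\le\Gamma\le KS$. ∎

### Proof of Theorem 6

*Part (a).* Algorithm 1 uses

$$kn_2+\sum_{j=2}^{m+1}n_j\le\frac S\Lambda(\sqrt k+\ln K)=S$$

short rounds, so it meets its deadlines. Put $p_j=\max\{j,\sqrt k\}$. Since $p_j\le j-1+\sqrt k$,

$$\sum_{j=2}^{m+1}\frac{p_j}{j(j-1)}\le\Lambda.$$

For $\pi$ and $x$ as in Lemma 11, Cauchy–Schwarz now gives

$$\bar\Delta_{m+1}^2\le\Big(\sum_j\frac{x_j}j\Big)^2\le\Lambda\sum_j\frac{j-1}j\,\frac{x_j^2}{p_j}.$$

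By Jensen's inequality, any $m$ suboptimal arms have average gap at least $\sqrt{m/H_1}$. Thus $\bar\Delta_{m+1}^2\ge m^3/((m+1)^2H_1)$. Since $n_j\ge S/(\Lambda p_j)-1$, the exponent in Lemma 11 is at least

$$\frac{2m^3}{(m+1)^2}\cdot\frac S{\Lambda^2H_1}-2m.$$

Sum over at most $K^m$ choices of $\pi$ and add (5).

*Lower bounds on $\gamma$.* Part (a) gives $\gamma\ge2m^3/((m+1)^2\Lambda^2)$. This proves the lower bound in (c), and the one in (b) when $m\ge K/2$. The schedule in (a) has $S_{K-1}\ge S-K$, so Theorem 3 gives $\gamma\ge1/4$. This covers $m<K/2$, where $K/\Lambda^2\le2$.

*Upper bounds on $\gamma$.* Take any schedule with $S_m=S$. Let $\eta\in(0,1]$ satisfy $\Lambda>2\ln(\Lambda/\eta)$, and put $s_0=\eta S/k$. We apply Lemma 10 with $b=\sqrt k$, $\epsilon=\eta$, and $\rho$ the indicator of $(0,s_0]$. For $s>0$,

$$g(s)=\sqrt k+\max\{\ln(s_0/s),0\}.$$

The $k$ never frozen arms have counts at least $\underline s$. Hence $k\underline s\le S$ and

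$$\sum_i\int_0^{s_i}\rho^2=\sum_i\min\{s_i,s_0\}\le S-k\max\{\underline s-s_0,0\}.\tag{7}$$

If $\underline s\ge s_0$, then $\underline s(g(\underline s)+3\eta)^2\le k\underline s+15\eta S$. Its sum with (7) is at most $(1+16\eta)S$.

If $\underline s<s_0$, the inequality $\sqrt z\ln(1/z)\le1$ on $(0,1]$ gives

$$\underline s(g(\underline s)+3\eta)^2\le s_0(\sqrt k+4)^2\le25\eta S.$$

Since also $4\epsilon^2S\le4\eta S$, we can take $A=(1+25\eta)S$.

At most $\eta Kk/\Lambda^2$ arms have $s_i>S\Lambda^2/(\eta Kk)$. Each contributes at most $1/k$ to the second sum in (3). Every other arm with $s_i>0$ satisfies

$$g(s_i)\ge\sqrt k+\ln(\eta^2K/\Lambda^2)=\Lambda-2\ln(\Lambda/\eta).$$

These two bounds give a value of $B$. Letting $S\to\infty$ in Lemma 10, we obtain

$$\gamma\le\frac{2(1+25\eta)H}{H-4K}\left(\frac{K}{(\Lambda-2\ln(\Lambda/\eta))^2}+\frac{\eta K}{\Lambda^2}+\frac7{\eta^2}\right).\tag{8}$$

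For (b), take $\eta=1$. Since $\Lambda-2\ln\Lambda\ge\Lambda/4$ and $\Lambda^2\le4K$, the bracket in (8) is at most $45K/\Lambda^2$. Hence $\gamma\le2400K/\Lambda^2$.

For (c), fix $\eta$. Both $\Lambda$ and $K/\Lambda^2$ tend to infinity, and $H/(H-4K)\to1$. Therefore (8) gives

$$\limsup\frac{\gamma\Lambda^2}K\le2(1+25\eta)(1+\eta).$$

Letting $\eta\to0$ completes the proof. ∎
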